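# Sequential versus A Priori Design for Gaussian Processes: Beyond the Parameter Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensor that monitors a spatial field can follow a plan fixed in advance, or it can react to what it measures. For Gaussian processes (GPs) with unknown parameters, Krause and Guestrin (2007) bounded the value of the best sequential policy by the expected value of the best a priori design for the true parameters, plus the parameter entropy. We replace this entropy by an explicit quantity that is strictly smaller for every nontrivial finite prior and stays finite for continuous priors. With $k$ observations and $d$ Lipschitz parameters it grows at most like $\frac d2\log k$, and this coefficient is optimal. For the mutual information criterion, we show that the earlier bound is false as stated: sequential policies can gain an unbounded amount even when the kernel is known. We prove that a universal factor controls this gain. No policy achieves more than 6.2 times the mutual information of the best set of at most $k$ locations, and no factor below 2 is valid.

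**Keywords:** Active learning, Gaussian processes, Sequential design, Adaptivity gap

## 1 Introduction

In environmental monitoring, a fixed sampling plan is much easier to deploy than one that changes after each measurement. It is therefore useful to know how much a fixed plan gives up. For GPs, plans are commonly scored by the entropy of the observations (Shewry & Wynn, 1987) or by the mutual information between observed and unobserved locations (Caselton & Zidek, 1984; Guestrin et al., 2005).

With a known kernel, sequential selection does not help for entropy (Low et al., 2009), or for information about a fixed Gaussian target (Atanasov et al., 2014). For unknown parameters $\Theta$, Theorem 1 of Krause and Guestrin (2007) asserts that, under both criteria, a policy exceeds the best parameter-specific a priori designs by at most $H(\Theta)$. Later work showed how to compute nearly Bayes-optimal policies (Hoang et al., 2014). For Matérn kernels with two unknown parameters, Wang (2026) bounded the cumulative predictive divergence of maximum likelihood under any policy by $O(\log^4 k)$, which also limits the information gained about $\Theta$. We know of no earlier sharpening or correction of the Krause–Guestrin theorem itself.

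That theorem has two weaknesses. First, $H(\Theta)$ charges for every distinction between parameter values, including those that no $k$ observations could detect, so it diverges as the parameter grid is refined. Second, the target of the mutual information criterion is the set of unobserved locations, and the policy chooses this set. A policy can profit from that choice, and the proof overlooks this. We address both points. Our contributions are:

- A bound in which $H(\Theta)$ is replaced by the entropy that $k$ sequential observations can resolve;
- A constant-factor bound on the sequential advantage for mutual information, for every covariance matrix and budget;
- Examples showing that this factor must be at least 2;
- A sharp bound on how well a policy can distinguish two GPs, which gives the optimal $\frac d2\log k$ rate for stationary and nonstationary models.

## 2 Gaussian Processes

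Let $V$ be a finite set of locations. The parameter $\Theta$ has a prior $P$, discrete or continuous, and $\mathbb E_\theta$ denotes the average over $P$. Given $\Theta=\theta$, the vector $X_V$ has law $\mathcal N(\mu_\theta,\Sigma_\theta)$, with precision matrix $\Lambda_\theta=\Sigma_\theta^{-1}$. To keep all expectations finite, we assume that $\mu_\theta$, $\Sigma_\theta$ and $\Lambda_\theta$ are bounded in $\theta$. This is automatic for finite priors, and the bounds do not enter our results.

For $A\subseteq V$ we write $\bar A=V\setminus A$. The density of $X_A$ given $\theta$ is $p(x_A\mid\theta)$, and $p(x_A)=\mathbb E_\theta\,p(x_A\mid\theta)$. We drop the subscript $\theta$ when it is fixed. Logarithms are natural, $\preceq$ is the positive semidefinite order, and $\|\cdot\|_F$ is the Frobenius norm.

## 3 Observation selection policies

A policy $\pi$ with budget $|\pi|=k$ selects distinct locations $y_1,\dots,y_k$, each as a measurable function of the values observed before it. We write $A=(y_1,\dots,y_k)$ for the resulting random tuple, and identify a tuple with its set when the order is irrelevant. We use the criteria of Krause and Guestrin (2007). In both, the marginal densities of Section 2 are evaluated at the realized set $A$.

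**Entropy.** The entropy of a policy is $H(X_\pi)=-\mathbb E\log p(X_A)$.

**Mutual information.** The mutual information of a policy is
$$\mathrm{MI}(X_\pi)=\mathbb E\log\frac{p(X_{\bar A}\mid X_A)}{p(X_{\bar A})}.$$

We write $H(X_\pi\mid\theta)$ and $\mathrm{MI}(X_\pi\mid\theta)$ for the same quantities in the model with known parameter $\theta$. For a fixed set $A$,
$$H(X_A\mid\theta)=\tfrac12\log\det(2\pi e\,\Sigma_{AA}),\qquad \mathrm{MI}(X_A\mid\theta)=\tfrac12\log\big(\det\Sigma_{AA}\det\Lambda_{AA}\big),\tag{3.1}$$
since $\Lambda_{AA}^{-1}$ is the covariance of $X_A$ given $X_{\bar A}$.

## 4 Bounds on the advantage of sequential policies

For discrete priors, Theorem 1 of Krause and Guestrin (2007) states that
$$\max_{|\pi|=k}F(X_\pi)\le \mathbb E_\theta\max_{|A|=k}F(X_A\mid\theta)+H(\Theta)\tag{4.1}$$
for $F=H$ and for $F=\mathrm{MI}$. The entropy inequality is correct. The proof for mutual information uses $\mathrm{MI}(X_\pi\mid\theta)\le\max_A\mathrm{MI}(X_A\mid\theta)$, which fails on four locations.

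**Example.** Take $j\ge2$ independent pairs $(\xi_i,\zeta_i)$ of standard Gaussians with known correlation $0<\rho<1$, and let $k=2j-1$. Every set of size $k$ has mutual information $-\frac12\log(1-\rho^2)$. Consider the policy that reads every $\xi_i$, and then every $\zeta_i$ except the partner of the largest $\xi_i^2$. Averaging the divergence of $\mathcal N(\rho\xi_i,1-\rho^2)$ from $\mathcal N(0,1)$ at that index gives
$$\mathrm{MI}(X_\pi)=-\tfrac12\log(1-\rho^2)+\tfrac{\rho^2}{2}\big(\mathbb E\max_i\xi_i^2-1\big).$$
The last term is positive and unbounded in $j$, although $H(\Theta)=0$. In particular, a constant-factor bound must allow a priori sets of *at most* $k$ locations.

Our bound uses two quantities, neither of which involves a policy.

**Resolvable entropy.** Let $\phi(s)=\frac12(s-1-\log s)$. Given $\theta$ and $\theta'$, let $[a,b]$ be the smallest interval containing 1 and all eigenvalues of $\Sigma_{\theta'}^{-1}\Sigma_\theta$. Define
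$$\delta_k(\theta,\theta')=k\,[\phi(a)+\phi(b)]+\tfrac12(\mu_\theta-\mu_{\theta'})^T\Lambda_{\theta'}(\mu_\theta-\mu_{\theta'}),$$
$$H_k(\Theta)=-\mathbb E_\theta\log\mathbb E_{\theta'}\,e^{-\delta_k(\theta,\theta')}.$$
For a discrete prior, keeping only the term $\theta'=\theta$ in the inner average gives $H(\Theta)$. All other terms are positive. Hence $H_k(\Theta)\le H(\Theta)$, with strict inequality whenever $0<H(\Theta)<\infty$.

**Selection term.** For a tuple $A$, write $\Sigma_{AA}=U^TU$ and $\Lambda_{AA}=W^TW$, where $U$ and $W$ are upper triangular with positive diagonal. Define
$$O=U^{-T}W^{-1},\qquad T_\theta(A)=\sum_{s<t}O_{st}^2.\tag{4.2}$$
Since $\Lambda_{AA}^{-1}\preceq\Sigma_{AA}$, we have $OO^T\preceq I$. In particular, $T_\theta(A)\le k-1$.

**Theorem 1.** *For every prior and every budget $k\le|V|$,*
$$\max_{|\pi|=k}H(X_\pi)\le\mathbb E_\theta\max_{|A|=k}H(X_A\mid\theta)+H_k(\Theta);\tag{4.3}$$
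$$\max_{|\pi|=k}\mathrm{MI}(X_\pi)\le\mathbb E_\theta\max_{|A|=k}\Big[\mathrm{MI}(X_A\mid\theta)+\tfrac12T_\theta(A)\Big]+H_k(\Theta),\tag{4.4}$$
*where the inner maximum in (4.4) is over tuples. Moreover,*
$$\max_{|\pi|=k}\mathrm{MI}(X_\pi)\le 6.2\;\mathbb E_\theta\max_{|A|\le k}\mathrm{MI}(X_A\mid\theta)+H_k(\Theta).\tag{4.5}$$

All proofs are in the Appendix. Inequality (4.3) strengthens the valid half of (4.1), and (4.4) and (4.5) replace the invalid half. Allowing smaller sets does not by itself repair (4.1), as the next result shows.

**Theorem 2.** *For every $0<C<2$ and every $C'>0$, there are a GP with known parameters and a budget $k$ such that*
$$\max_{|\pi|=k}\mathrm{MI}(X_\pi)>C\max_{|A|\le k}\mathrm{MI}(X_A)+C'.$$

## 5 Consequences for exploration and exploitation

### 5.1 Exploitation with a priori designs

The setting that motivated (4.1) is a smooth field measured with noise on a dense grid. There the selection term is small, and we recover the coefficient 1.

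**Corollary 3.** *Suppose that, given $\theta$, $X_y=F_y+N_y$, where $F$ is a GP and the $N_y$ are independent $\mathcal N(0,\sigma_\theta^2)$ noise variables, independent of $F$. Suppose also that $\mathrm{Var}(F_y\mid X_{\bar B},\theta)\le\varepsilon\sigma_\theta^2$ whenever $y\in B$ and $|B|\le k$. Then*
$$\max_{|\pi|=k}\mathrm{MI}(X_\pi)\le\mathbb E_\theta\max_{|A|=k}\mathrm{MI}(X_A\mid\theta)+\frac{k\varepsilon}2+H_k(\Theta).$$

Without any assumption on the grid, $A\mapsto\mathrm{MI}(X_A\mid\theta)$ is nonnegative and submodular (Guestrin et al., 2005). For such functions, the random greedy algorithm of Buchbinder et al. (2014) returns, in polynomial time, a set of size at most $k$ whose expected value is at least $1/e$ times the optimum over such sets. Since $6.2e<17$, (4.5) gives the following.

**Corollary 4.** *For every GP with known parameters, the random greedy a priori design achieves in expectation at least $1/17$ of the mutual information of the best sequential policy.*

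### 5.2 Limits of exploration

The term $H_k(\Theta)$ comes from a limit on how well a policy can distinguish two models. Let $P_\theta^\pi$ be the law of the $k$ observed values given $\theta$.

**Theorem 5.** *Every policy with $|\pi|=k$ satisfies $\mathrm{KL}(P_\theta^\pi\,\|\,P_{\theta'}^\pi)\le\delta_k(\theta,\theta')$. Conversely, for $k\ge2$ and $0<a\le1\le b$, there are zero-mean GPs with $a\Sigma_{\theta'}\preceq\Sigma_\theta\preceq b\Sigma_{\theta'}$ and policies whose divergence is arbitrarily close to $(k-1)[\phi(a)+\phi(b)]$.*

For a fixed set and zero means, the divergence is a sum of $k$ values of $\phi$ on $[a,b]$, so it is at most $k\max\{\phi(a),\phi(b)\}$. In the worst case, sequential selection therefore turns a maximum into a sum.

Because the mean may depend on $\theta$, Theorem 1 also applies to the posterior process at any point of a deployment, with $k$ the remaining budget. It can thus serve in a stopping rule of the kind proposed by Krause and Guestrin (2007). The term $H_k(\Theta)$ can be small while the posterior is still spread over many similar parameter values.

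## 6 Stationary and nonstationary GPs with continuous parameters

For nearby kernels, $\delta_k$ is quadratic in their distance. A pointwise comparison of likelihoods would give only a linear bound, and would double the leading term of the next result.

**Corollary 6.** *Let $\Theta\in[0,1]^d$ and $\mu_\theta=0$, and suppose that, for some $L>0$,*
$$\Sigma_\theta\preceq e^{L\|\theta-\theta'\|_\infty}\,\Sigma_{\theta'}\quad\text{for all }\theta,\theta'.\tag{6.1}$$
*Then, for every prior and every $k\ge d$,*
$$H_k(\Theta)\le d\log\big(1+L\sqrt{k/d}\big)+d.$$

Standard models satisfy (6.1) with $L$ independent of $V$. A Matérn kernel on $\mathbb R^D$ with variance $v$, bandwidth $\ell$ and fixed smoothness $\nu$ has spectral density proportional to $v\ell^D(1+\ell^2|\omega|^2)^{-\nu-D/2}$. The exponential kernel is the case $\nu=\frac12$. The derivative of the log spectral density with respect to $\log\ell$ lies in $[-2\nu,D]$, and a pointwise inequality between spectral densities implies the same inequality between covariance matrices. Suppose that $\log v$, $\log\ell$ and the log noise variance range over intervals of length $w$, rescaled to $[0,1]$. Then (6.1) holds with $L=w(1+\max\{D,2\nu\})$.

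The nonstationary model of Krause and Guestrin (2007) has kernel $\sum_{i=1}^m\lambda_i(s)\lambda_i(t)\mathcal K_i(s,t)$. For fixed weights $\lambda_i$, this weighting and summation preserve $\preceq$. If the $\mathcal K_i$ are as above, (6.1) therefore holds with the same $L$ and $d=3m$. The resulting bound depends on neither the spatial grid nor the parameter grid.

The rate is optimal up to $O(d)$ once $L^2k\ge d$.

**Proposition 7.** *Let $d$ divide $k$. For each of (4.3), (4.4) and (4.5), there is a model satisfying the assumptions of Corollary 6 in which the inequality fails if $H_k(\Theta)$ is replaced by any number below $d\log(L\sqrt{k/d})-3d$.*

## 7 Conclusions

We bounded the value of sequential design in terms of the parameter uncertainty that the budget can resolve. The bound improves on the parameter entropy, covers continuous priors, and has the optimal rate for Lipschitz families. For mutual information, we identified a second source of advantage, present even with a known kernel, and bounded it by a universal factor. The best such factor lies between 2 and 6.2. We have not determined its exact value.

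## A Proofs

Let $\mathcal F_t$ be generated by the first $t$ observed values, so that $y_t$ is $\mathcal F_{t-1}$-measurable. The event that a policy begins with a given tuple is determined by the values at that tuple. For fixed $\theta$, this has three consequences, which we use throughout.

- The observed values have density $p(x_A\mid\theta)$, where $A$ is the tuple they induce.
- The law of $X_V$ given $\mathcal F_t$ is the usual Gaussian conditional at the realized locations.
- With $U$ as in (4.2), let $z=U^{-T}(X_A-\mu_A)$ be the vector of standardized prediction errors. Then $z_t$ is $\mathcal F_t$-measurable, and standard normal given $\mathcal F_{t-1}$. In particular, $\mathbb E|z|^2=k$.

*Proof of Theorem 5.* Write $(\mu,\Sigma)$ for the model $\theta$ and $(\mu',\Gamma)$ for $\theta'$. Take expectations under $\theta$. Then
$$2\,\mathrm{KL}(P^\pi_\theta\|P^\pi_{\theta'})=\mathbb E\Big[\log\det(\Sigma_{AA}^{-1}\Gamma_{AA})-k+(X_A-\mu'_A)^T\Gamma_{AA}^{-1}(X_A-\mu_A')\Big].\tag{A.1}$$
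Let $m=\mathbb E[X_V\mid\mathcal F_k]$. Then $m_A=X_A$ and $m=\mu+\sum_tc_tz_t$, where $c_t$, the $t$-th column of $\Sigma_{VA}U^{-1}$, is $\mathcal F_{t-1}$-measurable.

Every $v\in\mathbb R^V$ satisfies $v_A^T\Gamma_{AA}^{-1}v_A\le v^T\Gamma^{-1}v$. Apply this to $v=m-\mu'$ and use the orthogonality of martingale increments. The last term of (A.1) then has expectation at most
$$(\mu-\mu')^T\Gamma^{-1}(\mu-\mu')+\mathbb E\,\mathrm{tr}\big[\Sigma_{AA}^{-1}(\Sigma\Gamma^{-1}\Sigma)_{AA}\big].$$
The matrix $S=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ satisfies $(S-aI)(bI-S)\succeq0$, so
$$\Sigma\Gamma^{-1}\Sigma\preceq(a+b)\Sigma-ab\,\Gamma.$$
Let $\lambda_1,\dots,\lambda_k>0$ be the eigenvalues of $\Sigma_{AA}^{-1}\Gamma_{AA}$. Then (A.1) is at most
$$(\mu-\mu')^T\Gamma^{-1}(\mu-\mu')+\mathbb E\sum_{i=1}^k\big[a+b-1+\log\lambda_i-ab\lambda_i\big].$$
Since $\log\lambda-ab\lambda\le-1-\log(ab)$, each summand is at most $2\phi(a)+2\phi(b)$. This proves the upper bound.

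For the converse, let $(\xi_i,\zeta_i)$, $1\le i\le k-1$, be independent centered Gaussian pairs. Under $\theta'$ their covariance is the identity. Under $\theta$ it is
$$\begin{pmatrix}ab&c\\c&a+b-ab\end{pmatrix},\qquad c^2=ab(1-a)(b-1),$$
which has eigenvalues $a$ and $b$. The observable variables are the $\xi_i$ and the variables $u^T\zeta+\sqrt\varepsilon\,N_u$. Here $u$ ranges over a finite $\varepsilon$-net of the unit sphere in $\mathbb R^{k-1}$, and the $N_u$ are independent standard normals in both models. Then $a\Sigma_{\theta'}\preceq\Sigma_\theta\preceq b\Sigma_{\theta'}$.

The policy reads $\xi$, and then a variable with $u^T\xi\ge(1-\varepsilon)|\xi|$. Given $\xi$, this last observation has variance $1+\varepsilon$ in both models, and its means are $c\,u^T\xi/(ab)$ and $0$. As $\varepsilon\to0$, the divergence tends to
$$(k-1)\Big[\phi(ab)+\frac{c^2}{2ab}\Big]=(k-1)[\phi(a)+\phi(b)].\qquad\square$$

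The identity in the next lemma is the sequential form of the maximum entropy sampling decomposition (Sebastiani & Wynn, 2000). The inequality for $\mathrm{MI}$ refines Lemma 10 of Krause and Guestrin (2007). The passage from pairwise divergences to $H_k$ follows Haussler and Opper (1997); see also Kolchinsky and Tracey (2017).

**Lemma 8.** *Let $|\pi|=k$, and let $I_\pi$ be the mutual information between $\Theta$ and the observed values. Then*
$$H(X_\pi)=\mathbb E_\theta H(X_\pi\mid\theta)+I_\pi,\qquad\mathrm{MI}(X_\pi)\le\mathbb E_\theta\mathrm{MI}(X_\pi\mid\theta)+I_\pi,\qquad I_\pi\le H_k(\Theta).$$

*Proof.* Let $w_B(\theta)=p(X_B\mid\theta)/p(X_B)$, which is a probability density with respect to $P$. Then $I_\pi=\mathbb E\log w_A(\Theta)$, which gives the identity. Expanding the definitions also gives
$$\mathrm{MI}(X_\pi)-\mathbb E_\theta\mathrm{MI}(X_\pi\mid\theta)=I_\pi-\mathbb E\log\frac{w_V(\Theta)}{w_{\bar A}(\Theta)}.$$
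Given $X_V$, the set $A$ is fixed and $\Theta$ has density $w_V$. The last expectation is thus an average of KL divergences, and is nonnegative.

For the third claim, fix $\theta$. Put $Z_\theta=\mathbb E_{\theta'}e^{-\delta_k(\theta,\theta')}$ and $Q(d\theta')=e^{-\delta_k(\theta,\theta')}P(d\theta')/Z_\theta$. By Jensen's inequality,
$$\log p(x_A)\ge\log Z_\theta+\int\big[\log p(x_A\mid\theta')+\delta_k(\theta,\theta')\big]Q(d\theta').$$
Hence, by Theorem 5,
$$\mathbb E[\log w_A(\theta)\mid\Theta=\theta]\le-\log Z_\theta+\int\big[\mathrm{KL}(P^\pi_\theta\|P^\pi_{\theta'})-\delta_k(\theta,\theta')\big]Q(d\theta')\le-\log Z_\theta.$$
Average over $\theta$. $\square$

In Lemmas 9 and 11, $\theta$ is fixed, and we may assume $\mu=0$. We write $\mathrm{MI}(A)$ for the set function in (3.1), also when it is evaluated at a random set, and $T(A)$ for $T_\theta(A)$. Note that $\mathrm{MI}(A)=-\log\det O$.

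**Lemma 9.** *For every policy,*
$$\mathrm{MI}(X_\pi\mid\theta)=\mathbb E\Big[\mathrm{MI}(A)+\tfrac12\|O\|_F^2-\tfrac12|O^Tz|^2\Big]\le\mathbb E\Big[\mathrm{MI}(A)+\tfrac12T(A)\Big].$$

*Proof.* First fix a tuple $A$ and put $\eta=W^{-T}(\Lambda X_V)_A$. Both $z$ and $\eta$ are standard normal vectors, and $\mathbb E[z\eta^T]=O$. The residual of $X_A$ given $X_{\bar A}$ is $\Lambda_{AA}^{-1}(\Lambda X_V)_A$, with covariance $\Lambda_{AA}^{-1}$. Therefore
$$\log\frac{p(X_{\bar A}\mid X_A,\theta)}{p(X_{\bar A}\mid\theta)}=\log\frac{p(X_A\mid X_{\bar A},\theta)}{p(X_A\mid\theta)}=\mathrm{MI}(A)+\tfrac12|z|^2-\tfrac12|\eta|^2.$$
Given $X_A$, the vector $\eta$ has law $\mathcal N(O^Tz,\,I-O^TO)$. For the random tuple of a policy we thus have
$$\mathbb E\big[|\eta|^2\mid\mathcal F_k\big]=|O^Tz|^2+k-\|O\|_F^2.$$
Together with $\mathbb E|z|^2=k$, this proves the equality.

The leading blocks of $U^{-1}$ and $W^{-1}$ depend only on the corresponding prefix of $A$. Hence $O_{st}$ depends only on $y_1,\dots,y_{\max(s,t)}$, and is $\mathcal F_{\max(s,t)-1}$-measurable. In the decomposition
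$$(O^Tz)_t=\sum_{s<t}O_{st}z_s+\sum_{s\ge t}O_{st}z_s,$$
the first sum is therefore $\mathcal F_{t-1}$-measurable, and the second consists of later martingale increments. It follows that $\mathbb E(O^Tz)_t^2\ge\mathbb E\sum_{s\ge t}O_{st}^2$. Summing over $t$ gives $\mathbb E|O^Tz|^2\ge\mathbb E[\|O\|_F^2-T(A)]$. $\square$

We now bound $T(A)$ by the mutual information of subsets of $A$. For a positive definite $k\times k$ matrix $N$, let
$$\Delta(N)=\log\frac{\det(I+N)^2}{4^k\det N}.$$
This is twice the S-divergence between $N$ and $I$ (Sra, 2016). The next lemma is modeled on the classical subharmonic-function proofs of inequalities for conjugate functions.

**Lemma 10.** *Let $OO^T\preceq I$ and $N\succ0$, and suppose that all eigenvalues of $NO$ are real and positive. Then*
$$\|I-O\|_F^2\le6.2\,\Delta(N)-4\log\det O.$$

*Proof.* The statement is invariant under simultaneous orthogonal conjugation, so assume $N=\mathrm{diag}(\nu_i)$. Put
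$$x_i=\frac{(1+\nu_i)^2}{4\nu_i}\ge1,\qquad s_i=\frac{1-O_{ii}}2\in[0,1].$$
Then $\Delta(N)=\sum_i\log x_i$. Since $\|O\|_F^2\le k$, we also have $\|I-O\|_F^2\le4\sum_is_i$.

Row $i$ of $I+NO$ has squared norm at most $1+2\nu_iO_{ii}+\nu_i^2=4\nu_i(x_i-s_i)$. Each eigenvalue $\lambda$ of $NO$ satisfies $(1+\lambda)^2\ge4\lambda>0$. Hadamard's inequality now gives
$$4^k\det N\det O\le\det(I+NO)^2\le4^k\det N\prod_i(x_i-s_i).$$
Thus $x_i>s_i$ for all $i$, and
$$\sum_i\log(x_i-s_i)\ge\log\det O.\tag{A.2}$$

We claim that, with $c=1.55$,
$$s+\log(x-s)\le c\log x\qquad\text{for }0\le s\le1\le x,\ s<x.\tag{A.3}$$
For $x\le2$, the left side is at most $x-1\le\log x/\log2\le c\log x$. For $x\ge2$, it increases in $s$, so it is at most $1+\log(x-1)$. The function $c\log x-\log(x-1)$ is minimized at $x=c/(c-1)$, where it equals $c\log c-(c-1)\log(c-1)>1.008$. This proves (A.3).

Summing (A.3) and using (A.2) gives $\sum_is_i\le c\,\Delta(N)-\log\det O$. Multiply by 4. $\square$

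We use the following case of Theorem 1.1 of Anari and Oveis Gharan (2017), namely their inequality (4) at $\alpha=(\frac12,\dots,\frac12)$. Let
$$f(u)=\sum_{B\subseteq\{1,\dots,k\}}f_B\prod_{i\in B}u_i,\qquad g(v)=\sum_{B\subseteq\{1,\dots,k\}}g_B\prod_{i\in B}v_i$$
have nonnegative coefficients. Suppose both are *stable*, meaning nonzero whenever all variables have positive imaginary part. Then
$$\inf_{u,v>0}\frac{f(u)g(v)}{\prod_i\sqrt{u_iv_i}}\le2^k\sum_Bf_Bg_B.\tag{A.4}$$

**Lemma 11.** *Every tuple $A$ satisfies $\mathrm{MI}(A)+\frac12T(A)\le6.2\,M$, where $M=\max_{B\subseteq A}\mathrm{MI}(B)$.*

*Proof.* For positive vectors $u,v\in\mathbb R^k$, put $N=U\,\mathrm{diag}(u)\,U^T$ and $N'=W\,\mathrm{diag}(v)\,W^T$. The matrices
$$NO=U\,\mathrm{diag}(u)\,W^{-1},\qquad N'O^T=W\,\mathrm{diag}(v)\,U^{-1}$$
are upper triangular with positive diagonal. Apply Lemma 10 to $(O,N)$ and to $(O^T,N')$, and average. This gives
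$$T(A)\le\|I-O\|_F^2\le3.1\,[\Delta(N)+\Delta(N')]+4\,\mathrm{MI}(A).\tag{A.5}$$

Let
$$f(u)=\det(I+N)=\det\Sigma_{AA}\,\det\big(\Sigma_{AA}^{-1}+\mathrm{diag}(u)\big),$$
and likewise $g(v)=\det(I+N')$. These polynomials are stable, because a complex symmetric matrix with positive definite imaginary part is nonsingular. Their coefficients, indexed by $B\subseteq A$, are $f_B=\det\Sigma_{BB}$ and $g_B=\det\Lambda_{BB}$. By (3.1), $f_Bg_B=e^{2\mathrm{MI}(B)}$, so the right side of (A.4) is at most $4^ke^{2M}$. Also,
$$\Delta(N)+\Delta(N')=2\log\frac{f(u)g(v)}{4^k\prod_i\sqrt{u_iv_i}}-2\,\mathrm{MI}(A).$$
The infimum of this expression over $u,v$ is therefore at most $4M-2\,\mathrm{MI}(A)$. Substituting in (A.5) gives $T(A)\le12.4\,M-2.2\,\mathrm{MI}(A)$. The claim follows since $\mathrm{MI}(A)\ge0$. $\square$

*Proof of Theorem 1.* For fixed $\theta$, the identity $\mathbb E|z|^2=k$ gives
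$$H(X_\pi\mid\theta)=\mathbb E\,\tfrac12\log\det(2\pi e\,\Sigma_{AA})\le\max_{|A|=k}H(X_A\mid\theta).$$
With Lemma 8, this proves (4.3). Lemmas 8 and 9 give (4.4). Applying Lemma 11 to each $\theta$ and each tuple in (4.4) gives (4.5). $\square$

*Proof of Theorem 2.* The policy will choose vectors nearly orthogonal to a running ridge estimate. This device comes from lower bounds for self-normalized martingales (Lattimore, 2023; Chen et al., 2026).

*The process.* Fix an integer $r\ge2$ with $r-1>Cr/2$, and a budget $k\ge2$. Let $\mathcal S$ be a finite $(1/k)$-net of the unit sphere of $\mathbb R^r$; it spans $\mathbb R^r$. For $n\ge k$, let $V=\mathcal S\times\{1,\dots,n\}$, and let $\Phi$ be the $r\times|V|$ matrix whose column $(v,i)$ is $v$. Take mean zero and precision $\Lambda=I+\Phi^T\Phi$. Then
$$\Sigma=I-\Phi^T\Big(I+n\sum_{v\in\mathcal S}vv^T\Big)^{-1}\Phi\preceq I,$$
and the entries of $I-\Sigma$ tend to zero uniformly as $n\to\infty$. For $|B|\le k$, the matrix $\Lambda_{BB}-I$ is positive semidefinite, with rank at most $r$ and trace at most $k$. Hence, for every $n$,
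$$\mathrm{MI}(B)\le\tfrac12\log\det\Lambda_{BB}\le\tfrac r2\log(1+k/r).\tag{A.6}$$

*The policy.* At step $t$ the policy selects a location $(v_t,t)$. Define
$$G_t=I+\sum_{s\le t}v_sv_s^T,\qquad h_t=G_t^{-1}\sum_{s\le t}v_sz_s,\qquad\tau_t=v_t^TG_{t-1}^{-1}v_t.$$
The policy takes $v_t$ to be the first element of $\mathcal S$, in a fixed order, that satisfies
$$|v_t^Th_{t-1}|\le\frac{|h_{t-1}|}k,\qquad\tau_t\ge\frac{r-1}{r+t-2}-\frac2k.\tag{A.7}$$
To see that one exists, note that the two smallest eigenvalues of $G_{t-1}$ are at most $1+(t-1)/(r-1)$. The span of their eigenvectors contains a unit vector orthogonal to $h_{t-1}$. Any net point within $1/k$ of that vector satisfies (A.7).

*Its value.* The $z_t$ are independent standard normals, so the law of $(v_t,z_t)_{t\le k}$ does not depend on $n$. Let $K$ be the Gram matrix of $v_1,\dots,v_k$, so that $\Lambda_{AA}=I+K$. As $n\to\infty$, $U\to I$ uniformly over tuples. By the equality in Lemma 9, $\mathrm{MI}(X_\pi)$ converges to
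$$J=\tfrac12\,\mathbb E\big[\log\det(I+K)+\mathrm{tr}(I+K)^{-1}-z^T(I+K)^{-1}z\big].$$
Since $K$ has rank at most $r$, the trace is at least $k-r$. The matrix $I+K$ is the covariance of the responses in Bayesian linear regression on $v_1,\dots,v_k$, with standard normal prior and noise. Factoring that density into one-step predictions gives the algebraic identities
$$\log\det(I+K)=\sum_t\log(1+\tau_t),\qquad z^T(I+K)^{-1}z=\sum_t\frac{(z_t-v_t^Th_{t-1})^2}{1+\tau_t}.$$
We have $\mathbb E|h_t|^2\le\mathbb E|\sum_{s\le t}v_sz_s|^2\le k$. So (A.7) gives
$$\mathbb E\,z^T(I+K)^{-1}z\le1+\sum_t\mathbb E\frac1{1+\tau_t}.$$
The function $\tau/(1+\tau)$ is increasing, 1-Lipschitz and at most $\log(1+\tau)$ on $[0,\infty)$. Using (A.7) again,
$$J\ge\sum_{t=1}^k\mathbb E\frac{\tau_t}{1+\tau_t}-\frac{r+1}2\ge\sum_{t=1}^k\frac{r-1}{2r+t-3}-\frac{r+5}2\ge(r-1)\log\Big(1+\frac k{2r-2}\Big)-\frac{r+5}2.$$
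Since $r-1>Cr/2$, this exceeds $C$ times the bound (A.6) by an amount that tends to infinity with $k$. Choose $k$ large, and then $n$ large. $\square$

*Proof of Corollary 3.* Fix $\theta$ and a tuple $A$, center all variables, and let $B=\{y_1,\dots,y_t\}$. In the notation of Lemma 9, $O_{st}=\mathbb E[z_s\eta_t]$.

The variable $\eta_t$ is a linear combination of the $(\Lambda X_V)_y$ with $y\in B$, so it is uncorrelated with $X_{\bar B}$. It is also uncorrelated with $(\Lambda X_V)_{y_s}$ for $s<t$, so as a linear form in $X_V$ it has zero coefficient on those $X_{y_s}$. Up to sign, it is therefore the standardized version of
$$X_{y_t}-\mathbb E[X_{y_t}\mid X_{\bar B}]=N_{y_t}+\big(F_{y_t}-\mathbb E[F_{y_t}\mid X_{\bar B}]\big).$$
This residual has variance at least $\sigma_\theta^2$. Its first term is independent of $z_1,\dots,z_{t-1}$, and its second has variance at most $\varepsilon\sigma_\theta^2$. Bessel's inequality gives $\sum_{s<t}O_{st}^2\le\varepsilon$ for each $t$. Thus $T_\theta(A)\le k\varepsilon$, and (4.4) applies. $\square$

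*Proof of Corollary 6.* Partition $[0,1]^d$ into $j^d$ equal cubes, where $j=\lceil L\sqrt{k/d}\rceil$. Put $r=L/j\le\sqrt{d/k}\le1$. For $\theta,\theta'$ in the same cube, (6.1) gives
$$\delta_k(\theta,\theta')\le k[\phi(e^{-r})+\phi(e^r)]=k(\cosh r-1)\le kr^2\le d.$$
If $\theta$ lies in the cube $C$, then $\mathbb E_{\theta'}e^{-\delta_k(\theta,\theta')}\ge e^{-d}P(C)$. Hence
$$H_k(\Theta)\le d-\sum_CP(C)\log P(C)\le d+d\log j.\qquad\square$$

*Proof of Proposition 7.* Let $\Theta$ be uniform on $[0,1]^d$, and divide $V$ into $d$ equal blocks. Given $\theta$, let all variables be independent and centered, with variance $e^{L\theta_i}$ in block $i$. Then (6.1) holds, and distinct blocks are independent.

The average $S_i$ of $L^{-1}\log X_y^2$ over $k/d$ locations of block $i$ equals $\Theta_i$ plus an independent error. Since $\mathrm{Var}(\log\chi_1^2)<5$, this error has variance at most $v=5d/(L^2k)$. Also, $H(S_i)\ge H(\Theta_i)=0$, where $H$ here denotes differential entropy.

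For (4.3), take blocks of size $k/d$, so that $A=V$. The left side exceeds the first term on the right by
$$I(\Theta;X_V)\ge\sum_iI(\Theta_i;S_i)\ge-\tfrac d2\log(2\pi ev).$$

For (4.4) and (4.5), take blocks of size $2k/d$. The first terms on the right vanish, because every $\Sigma_\theta$ is diagonal. Let $A$ contain half of each block, and let $S_i$ and $S_i'$ be the averages over the two halves. Then
$$\mathrm{MI}(X_A)\ge\sum_iI(S_i;S_i')\ge\sum_i\big[H(S_i)-H(S_i-S_i')\big]\ge-\tfrac d2\log(4\pi ev).$$
Both lower bounds are at least $d\log(L\sqrt{k/d})-3d$, since $20\pi e<e^6$. $\square$
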